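# Multi-Layered Winnow Is Optimal Among Local Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-Layered Winnow (Nevo and El-Yaniv, 2002) learns decision lists with $D$ layers and $r$ relevant variables out of $n$, making $O(r^D\log n)$ mistakes. Each of its weights watches one attribute, and the weights interact only through a few sums. We ask whether this architecture alone forces the bound, and prove that it does. Call a learner *$d$-local* if its attributes are divided into blocks, it consists of sites that each see $d$ blocks, and the sites exchange $n^{o(1)}$ bits per trial. Randomness, unbounded computation and arbitrary hypotheses are allowed. For fixed $d$ and $D$, and at least $r$ blocks, every such learner makes $\Omega(r^D\log n)$ mistakes. More generally, we determine the optimal $d$-local mistake bound of every Boolean function of $r$ variables, within a factor $O(d)$. For deterministic learners with $d=1$ we find the exact coefficient of $\ln n$. For lists with large layers of sizes $r_1,\dots,r_D$, it is asymptotic to $e\cdot r_1r_2\cdots r_D$.

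## 1. Introduction

With unlimited computation, a decision list of length $r$ can be learned with $O(r\log n)$ mistakes. For lists with a fixed number $D$ of layers, the best polynomial time bound we know of is the $O(r^D\log n)$ of Multi-Layered Winnow (Nevo and El-Yaniv, 2002). Nevo and El-Yaniv proved that their algorithm can be forced to make $r_1\cdots r_D$ mistakes, where $r_\ell$ is the size of layer $\ell$. They asked whether randomization, or a hybrid with Rivest's algorithm, would do better.

The four algorithms that they compare have a common architecture. Each attribute carries a state, which is updated from that attribute's value and a few globally known bits. Predictions are made by pooling a few numbers. Later algorithms, starting with that of Klivans and Servedio (2006), attach states to sets of $d$ attributes but are otherwise organized in the same way.

This suggests a question that, as far as we know, has not been asked: *is $r^D$ the price of the known update rules, or of the architecture?*

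To study it we keep the architecture and drop every other restriction. The attributes are divided into blocks. A site sees the whole history of $d$ blocks and may compute anything from it, including all correlations among its attributes. Only the communication among sites is limited. We prove the following.

- For every Boolean function $f$, the optimal mistake bound of such learners is $\ln n/I_d(f)$, within a factor $O(d)$. Here $I_d(f)$ is the amount of information about the label that some $d$ relevant variables are guaranteed to carry. For deterministic learners with $d=1$, the factor is $1+o(1)$ (Theorem 12).
- For a decision list, $1/I_1(f)=\Theta(K)$, where $K$ counts its alternating sublists. When the top layer is large, $1/I_1(f)$ is asymptotic to $eK$ (Theorem 15). An algorithm that knows neither $r$ nor $D$ makes $O(K\log(nK))$ mistakes, using $O(n)$ arithmetic operations per trial.
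- For every $d$, at least $\Omega\big(\prod_\ell (r_\ell/10d^2)\cdot\log n\big)$ mistakes are needed (Corollary 18). Hence no constant $d$ lowers the exponent $D$, and neither randomization nor the hybrid does.

The lower bounds are unconditional. They concern local learners only, and do not settle whether some other polynomial time algorithm is attribute efficient.

Section 2 defines the model and Section 3 reviews earlier work. Section 4 treats general functions, and Section 5 applies the results to decision lists.

## 2. Preliminaries

We describe the targets, the learners, and the quantity that governs their mistakes. Information is measured in nats. We write KL for relative entropy, TV for total variation distance, and $[k]$ for $\{1,\dots,k\}$.

### 2.1 Targets and Decision Lists

Let $f:Z\to\{0,1\}$ be a nonconstant function on a set $Z\subseteq\{0,1\}^r$ of *patterns*. To *learn $f$* is to learn, in the mistake bound model (Littlestone, 1988), an unknown target $f(x_{j_1},\dots,x_{j_r})$ with distinct $j_1,\dots,j_r\in[n]$. The adversary may present any instance whose pattern lies in $Z$. Except in Section 5.3, our examples have $Z=\{0,1\}^r$. For a randomized learner we count expected mistakes on the worst fixed target and sequence.

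Following Nevo and El-Yaniv, our decision lists are monotone and have default output 0. The variables form layers $R_1,\dots,R_D$ of sizes $r_1,\dots,r_D\ge1$. The outputs $o_1,\dots,o_D$ alternate and $o_D=1$. The *dominant layer* of a nonzero pattern is the first layer that contains a set variable, and its output is the label.

### 2.2 Local Learners

**Definition 1** *Divide the $n$ attributes into $p$ blocks, each of size at least $N=\lfloor n/p\rfloor$. A **$d$-local learner** has one site for each set of $d$ blocks. A site sees its blocks in all instances presented so far, all past labels, a shared random string and a blackboard. In each trial the sites run a blackboard protocol whose last bit is the prediction. The learner has **bandwidth** $B$ if at most $B$ bits are written per trial.*

As usual, the public information determines who writes next. We may assume that the bandwidth is respected even on sequences that fit no target, by cutting the protocol short.

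Multi-Layered Winnow is 1-local for any division into blocks. Its weights are powers of $\alpha$ with exponents between $-M$ and $M$, where $M$ is its mistake bound. Each site reports, for each layer and exponent, how many of its set attributes have that weight. These counts determine both the prediction and the layers to update. For fixed $r$ and $p$ the bandwidth is $O(\log^2 n)$.

In the same way, Balanced Winnow, Rivest's algorithm and the hybrid are 1-local with polylogarithmic bandwidth. Winnow over monomials of degree at most $d$ is $d$-local, since each monomial can be assigned to a site that sees all its variables.

### 2.3 The Information in $d$ Variables

Let $P^0,P^1$ be distributions on a finite set. Draw a bit $y$ with $\Pr[y=1]=\beta$, and then draw $v$ from $P^y$. We write $I_\beta(P^0,P^1)$ for the mutual information of $y$ and $v$. We also put
$$\chi(P^0,P^1)=\sum_v\frac{(P^1(v)-P^0(v))^2}{2(P^1(v)+P^0(v))}.$$
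This is the $\chi^2$-divergence of either distribution from their average.

**Lemma 2** *For $0<\beta<1$ and $0\le\beta'\le1$:*

*(a) $I_{\beta'}\ge\min\{\beta'/\beta,\,(1-\beta')/(1-\beta)\}\,I_\beta$. In particular, $I_\beta\le2I_{1/2}$.*

*(b) $\chi/2\le I_{1/2}\le\chi\le \mathrm{TV}(P^0,P^1)$.*

**Proof** Part (a) holds because $I_\beta$ is concave and nonnegative in $\beta$. For (b), observe that $\chi=\mathbb E_v(2\Pr[y=1\mid v]-1)^2$ when $\beta=1/2$, so the first inequality is Pinsker's. The second is $\mathrm{KL}\le\chi^2$, and the third holds term by term. ∎

A *pair for $f$* is a pair $\mu=(\mu^0,\mu^1)$ in which $\mu^y$ is a distribution on $f^{-1}(y)$. For $S\subseteq[r]$, we write $\mu_S$ for the pair of marginals on $S$.

**Definition 3** *For $1\le d\le r$, let*
$$I_{d,\beta}(f)=\min_{\mu}\max_{|S|=d}I_\beta(\mu_S),\qquad I_d(f)=\max_{0\le\beta\le1}I_{d,\beta}(f).$$

The extrema exist by compactness. We will use two consequences of Lemma 2, the first of which also uses data processing:

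$$\text{some pair has }\chi(\mu_S)\le2I_d(f)\text{ for all }|S|\le d;\tag{1}$$

$$\text{every pair has }\max_{|S|=d}\chi(\mu_S)\ge I_d(f)/2.\tag{2}$$

## 3. Related Results

### 3.1 Algorithms

The online form of Rivest's (1987) algorithm makes $O(Dn)$ mistakes, and Balanced Winnow (Littlestone, 1989) makes $O(r^{2D}\log n)$. Dhagat and Hellerstein (1994) obtained the exponent $D$ in the PAC model, and Nevo and El-Yaniv (2002) obtained it online.

Klivans and Servedio (2006) ran Winnow over monomials of degree $d$. Their tradeoff was refined by Servedio et al. (2012) and by Podolskii and Proskurin (2022). The latter obtain $2^{O(r/d^2)}\log n$ mistakes in time $n^{O(d)}$, for $d=O((r/\log r)^{1/3})$.

Our algorithm is a Bayesian mixture that is updated only on mistakes. This idea appears in Littlestone and Mesterharm (1996), and is close to prediction with specialists (Freund et al., 1997). Our contribution here is the proof that such an algorithm is optimal.

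### 3.2 Lower Bounds

Beigel (1994) showed that some decision lists of length $r$ need weight $2^{\Omega(r/d^2)}$ as polynomial threshold functions of degree $d$. Servedio et al. (2012) and Thaler (2016) proved related bounds. Long and Servedio (2014) and Podolskii and Proskurin (2022) treat inputs with few ones. These results limit a representation. By themselves they say nothing about a learner that, for example, exploits correlations between attributes.

Maass and Turán (1994) and Kivinen et al. (1997) prove mistake lower bounds for restricted rules that update a single threshold gate. Communication limits on learning have been studied when the examples are divided among parties (Balcan et al., 2012; Shamir, 2014). When the attributes are divided, there are lower bounds for convex optimization (Chen et al., 2016) and covariance estimation (Tan and Han, 2026). We know of none for attribute efficient online learning.

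### 3.3 Multiparty Communication

In *$k$-party disjointness* the input is a matrix in $\{0,1\}^{L\times k}$, and player $c$ sees every column except column $c$. A matrix is *intersecting* if it has an all-ones row, and *disjoint* otherwise.

**Theorem 4 (Sherstov, 2014)** *Every public coin protocol that distinguishes intersecting from disjoint matrices with error at most $1/3$ communicates $\Omega(\sqrt L/(2^kk))$ bits.*

Our sites communicate as in the bounded collusion protocols of Kumar et al. (2019), who also use perfect hash families to pass from $d+1$ parties to many. For $d=1$ we give a direct rectangle argument, in the tradition of Babai et al. (1986).

## 4. The Mistake Bound of Local Learning

We first present an algorithm. We then prove lower bounds for $d=1$, and finally for every $d$.

### 4.1 An Algorithm and Its Analysis

The algorithm is shown in Figure 1, where $\beta_1=\beta$ and $\beta_0=1-\beta$. Each set $S$ is assigned to one site that sees all of it.

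> **Local Bayes $(d,\beta)$**
>
> 1. Set $w_S:=1$ for every set $S$ of $d$ attributes, and set $w_\emptyset:=n^d$.
> 2. Given $x$, let $c_S(y)$ be the number of earlier mistaken trials that had label $y$ and agreed with $x$ on $S$. Put $\pi_S(y):=\dfrac{c_S(y)+1}{c_S(0)+c_S(1)+2}$.
> 3. Each site announces its part of $V=\sum_Sw_S(\pi_S(1)-\beta)$, rounded to the nearest integer.
> 4. Predict 1 if the announced numbers have a nonnegative sum, and 0 otherwise.
> 5. Receive the label $y$. On a mistake, set $w_S:=w_S\,\pi_S(y)/\beta_y$ for every $S$.
> 6. Return to step 2.

Figure 1: Local Bayes.

**Theorem 5** *Fix $d$, and let $I_d(f)>0$. Local Bayes $(d,1/2)$ learns $f$ with $O\big(\log(n/I_d(f))/I_d(f)\big)$ mistakes. For fixed $f$ and the best $\beta$, Local Bayes $(d,\beta)$ makes at most $(d+o(1))\ln n/I_d(f)$ mistakes.*

**Proof** Let $\kappa=\min\{\beta,1-\beta\}$. Consider the moment after $M$ mistakes, and put $\Gamma=(M+2)/2\kappa$.

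A mistake changes the total weight by $V/\beta$ if $y=1$, and by $-V/(1-\beta)$ if $y=0$. The total rounding error is at most $n^d/2$, so in either case the change is at most $n^d/2\kappa$. The total weight is therefore at most $\Gamma n^d$.

Fix $S$ and a value of $x_S$ that occurred in $c$ mistaken trials, $c_1$ of them with label 1. The product of the factors $\pi_S(y)$ over these trials is
$$\frac{c_1!\,(c-c_1)!}{(c+1)!}\ge\frac{e^{-cH(c_1/c)}}{c+1},$$
where $H$ is the binary entropy. Let $\hat\beta$ be the fraction of mistaken trials with label 1. Let $\hat I_S$ be the empirical mutual information of $x_S$ and the label on the mistaken trials. Multiplying over the values of $x_S$ shows that $\ln w_S$ has grown by at least
$$M\big(\hat I_S+\mathrm{KL}(\hat\beta\,\|\,\beta)\big)-2^{|S|}\ln(M+1).\tag{3}$$

For $S=\emptyset$ this gives $M\cdot\mathrm{KL}(\hat\beta\|\beta)\le2\ln\Gamma$. Hence $|\hat\beta-\beta|\le\varepsilon:=\sqrt{(\ln\Gamma)/M}$.

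Suppose that $\varepsilon<\kappa$. Then both labels have occurred, and the empirical distributions of the patterns form a pair for $f$. By Lemma 2(a), some set $S$ of $d$ relevant attributes has $\hat I_S\ge(1-\varepsilon/\kappa)I_{d,\beta}(f)$. Applying (3) to it gives
$$M(1-\varepsilon/\kappa)\,I_{d,\beta}(f)\le d\ln n+(2^d+1)\ln\Gamma.$$
Both claims follow, since $\varepsilon\to0$ as $M$ grows and $I_{d,1/2}(f)\ge I_d(f)/2$. ∎

For fixed $d$, a trial takes $O(n^d)$ arithmetic operations, and each site writes $O(\log(\Gamma n))$ bits.

### 4.2 Lower Bounds for $d=1$

The relevant attributes may be strongly correlated with each other. But if a site cannot tell which of its attributes is relevant, a short message says almost nothing about that attribute. The next lemma makes this precise.

Suppose that site $i\in[k]$ holds $N$ independent samples from a distribution $Q_i$, independently of the other sites. Call the joint law $Q$. To *plant* a random tuple $(v_1,\dots,v_k)$ is to overwrite, for each $i$, an independently and uniformly chosen sample of site $i$ by $v_i$. The $v_i$ may depend on each other arbitrarily. Call the resulting law $P$. We assume that $v_i$ has a density $\psi_i$ with respect to $Q_i$.

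**Lemma 6** *Let $\Lambda\ge0$ and $\eta=\sum_i\Pr[\psi_i(v_i)>e^\Lambda]$. Every rectangle $A=A_1\times\dots\times A_k$ with $Q(A)>0$ satisfies*
$$P(A)\ge Q(A)\left(1-\eta-\sqrt{\frac{2k\,e^\Lambda\ln(1/Q(A))}{N}}\right).$$

**Proof** Condition the data of site $i$ on $A_i$ under $Q$, and pick one of its samples uniformly. Let $\varphi_i$ be the density of that sample with respect to $Q_i$. By Bayes' rule, the data of site $i$ lie in $A_i$ with probability $Q(A_i)\varphi_i(v)$ after $v$ is planted. Hence
$$\frac{P(A)}{Q(A)}=\mathbb E\prod_i\varphi_i(v_i)\ge1-\sum_i\mathbb E\,(1-\varphi_i(v_i))_+.$$

Relative entropy with respect to a product measure is superadditive, and relative entropy is convex. Therefore
$$\frac{\ln(1/Q(A_i))}{N}\ge\mathbb E_{Q_i}[\varphi_i\ln\varphi_i-\varphi_i+1]\ge\tfrac12\,\mathbb E_{Q_i}(1-\varphi_i)_+^2.$$
Since $\mathbb E_{Q_i}[\psi_i^2;\ \psi_i\le e^\Lambda]\le e^\Lambda$, the Cauchy–Schwarz inequality gives
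$$\mathbb E\,(1-\varphi_i(v_i))_+\le\Pr[\psi_i(v_i)>e^\Lambda]+\sqrt{2e^\Lambda\ln(1/Q(A_i))/N}.$$
Sum over $i$ and apply Cauchy–Schwarz once more. ∎

**Lemma 7** *Let $G_1,\dots,G_k$ partition $[r]$ into $k\le p$ groups of size at most $g$. Let $\mu$ be a pair for $f$ with $\chi(\mu_{G_i})\le\gamma$ for all $i$. If*
$$1024\,k^2mB\,e^{\gamma m}\le\lfloor N/g\rfloor,$$
*then every 1-local learner with bandwidth $B$ makes at least $m/4$ expected mistakes in learning $f$.*

**Proof** Draw the labels $y_1,\dots,y_m$ uniformly. For $i\le k$, form $\lfloor N/g\rfloor$ disjoint bundles of $|G_i|$ attributes in block $i$. All other attributes are always 0. A sample is the history of one bundle over the $m$ trials.

Under $Q$, each bundle of block $i$ is drawn in each trial from $(\mu^0_{G_i}+\mu^1_{G_i})/2$, independently. The instances are then independent of the labels, so the expected fraction of mistakes is $1/2$.

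To obtain $P$, draw independent patterns $z^{(t)}\sim\mu^{y_t}$, and plant $v_i=(z^{(t)}_{G_i})_{t\le m}$. Every sequence drawn from $P$ fits a target.

Fix the labels and the learner's random string. We have $\mathbb E\,\psi_i(v_i)=(1+\chi(\mu_{G_i}))^m\le e^{\gamma m}$. With $e^\Lambda=8ke^{\gamma m}$, Markov's inequality gives $\eta\le1/8$.

The transcripts partition the data into at most $2^{mB}$ rectangles, so $\sum_AQ(A)\ln(1/Q(A))\le mB$. By Lemma 6 and Jensen's inequality, the total variation distance between the two laws of the transcript is
$$\sum_A(Q(A)-P(A))_+\le\frac18+\sqrt{\frac{16k^2e^{\gamma m}mB}{\lfloor N/g\rfloor}}\le\frac14.$$
The labels and the transcript determine the mistakes. Thus the expected fraction of mistakes under $P$ is at least $1/4$, and the same holds for some fixed target and sequence. ∎

To get the exact constant for deterministic learners, the adversary must contradict every prediction. The learner then controls the labels, so the adversary has to adapt its distributions. We do this with Blackwell's (1956) approachability argument.

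**Theorem 8** *Fix $f$ with $I_1(f)>0$, and fix $p\ge r$ and $0\le\theta<1$. Every deterministic 1-local learner with bandwidth at most $n^{\theta+o(1)}$ makes at least $(1-\theta-o(1))\ln n/I_1(f)$ mistakes in learning $f$.*

**Proof** Fix a small $\delta>0$, and let $I'=I_1(f)+\ln\frac1{1-\delta}$. Constants in this proof may depend on $r$ and $\delta$.

*The adversary's moves.* A move consists of a pair $\mu$ for $f$ and a vector $q\in[\delta/2,1-\delta/2]^r$. We identify $q_i$ with the distribution on $\{0,1\}$ of mean $q_i$. The *excess* of a move on label $y$ is the vector $E^y$ with coordinates
$$E^y_i=\mathrm{KL}(\mu^y_i\,\|\,q_i)-I'.$$
The moves form a compact convex set, on which each $E_i^y$ is continuous and convex.

Given $\beta$, take a pair that attains $I_{1,\beta}(f)$. Put $\bar\mu=\beta\mu^1+(1-\beta)\mu^0$ and $q_i=(1-\delta)\bar\mu_i(1)+\delta/2$. Then, for every $i$,
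$$\beta E_i^1+(1-\beta)E_i^0=I_\beta(\mu_i)+\mathrm{KL}(\bar\mu_i\|q_i)-I'\le0.$$
By the minimax theorem, for every nonnegative vector $u$ there is a move with $u\cdot E^0\le0$ and $u\cdot E^1\le0$.

Let $s_t$ be the sum of the excesses in the first $t$ trials. In trial $t$, use such a move $(\mu_t,q_t)$ for $u=(s_{t-1})_+$. This move depends only on earlier labels. Moreover,
$$\|(s_t)_+\|^2\le\|u+E^{y_t}\|^2\le\|(s_{t-1})_+\|^2+O(1).$$
So for every label sequence and every $i$,
$$\sum_{t\le m}\mathrm{KL}(\mu^{y_t}_{t,i}\,\|\,q_{t,i})\le mI'+O(\sqrt m).\tag{4}$$

*A transcript consisting of mistakes.* Let $m=\lfloor(1-\theta-2\delta)\ln n/I'\rfloor$, and consider the following experiment. In trial $t$, for $i\le r$, each of the first $N$ attributes of block $i$ is set independently with probability $q_{t,i}$. All other attributes are 0. The label is declared to be the opposite of the prediction.

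Some transcript has probability at least $2^{-mB}$. It determines the labels $y_1,\dots,y_m$, and hence the moves. Let $Q$ be the product measure given by these fixed vectors $q_t$. Let $A$ be the set of instance sequences on which the learner produces this transcript when given these labels. Then $A$ is a rectangle, and $Q(A)$ equals the probability of the transcript in the experiment. So $Q(A)\ge2^{-mB}$.

*Planting a target.* Draw independent patterns $z^{(t)}\sim\mu_t^{y_t}$, and plant $v_i=(z_i^{(t)})_{t\le m}$. The variable $\ln\psi_i(v_i)$ is a sum of $m$ independent terms of bounded variance, and its mean is the left side of (4). For $\Lambda=(1-\theta-\delta)\ln n$, Chebyshev's inequality gives $\eta=o(1)$. Also $e^\Lambda mB/N\le n^{-\delta+o(1)}$.

By Lemma 6, $P(A)>0$ for large $n$. Hence some sequence in $A$ fits a target, and the learner errs in all $m$ of its trials. Since $\delta$ was arbitrary, the theorem follows. ∎

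### 4.3 A Lower Bound for Every $d$

The preceding construction fails for $d=2$. The relevant attributes are the only correlated ones, so a site that sees two blocks can find them. We therefore surround them with many partial copies of the target. Disjointness instances decide which parts of each copy are present.

**Lemma 9** *For every $k\ge2$ there is a constant $c$ with the following property. For $C\ge1$, $0<\varepsilon<1$ and $L=\lceil cC^2/\varepsilon^4\rceil$, there are a distribution on intersecting $L\times k$ matrices and a distribution on disjoint ones such that the acceptance probabilities of any randomized $C$-bit protocol on the two differ by at most $\varepsilon$.*

**Proof** Suppose not. Protocols can be complemented, so the minimax theorem gives a randomized $C$-bit protocol whose acceptance probability on every intersecting matrix exceeds that on every disjoint matrix by at least $\varepsilon$. Run it $O(1/\varepsilon^2)$ times, and compare the fraction of acceptances with a fixed threshold. This solves disjointness with $O(C/\varepsilon^2)$ bits, which contradicts Theorem 4 when $c$ is large. ∎

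**Theorem 10** *For every $d\ge1$ there is a constant $c_d$ with the following property. Let $d<r\le p$ and $h=\lceil(d+1)e^{d+1}\ln r\rceil$. If*
$$64\,(c_dh^2mB)^{4h}\,e^{2mI_d(f)}\le N,$$
*then every $d$-local learner with bandwidth $B$ makes at least $m/4$ expected mistakes in learning $f$.*

**Proof** Let $k=d+1$. A random map $[r]\to[k]$ is injective on a given $k$-set with probability $k!/k^k>e^{-k}$. By a union bound, there are maps $g_1,\dots,g_h:[r]\to[k]$ such that every $k$-set is mapped onto $[k]$ by at least one of them.

Apply Lemma 9 with $C=mB+1$ and $\varepsilon=1/8h$. For a suitable $c_d$ we have $L\le(c_dh^2mB)^2$. Put $\gamma=2I_d(f)$ and $T=\lfloor N/L^h\rfloor$. The hypothesis gives
$$T\ge32L^he^{\gamma m}.\tag{5}$$
Let $\mu$ be a pair as in (1), and let $\bar\mu=(\mu^0+\mu^1)/2$.

*The instances.* In each block $i\le r$, name $L^hT$ attributes by the indices $(a,j)\in[L]^h\times[T]$. All other attributes are always 0.

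Draw the labels $y_1,\dots,y_m$ uniformly. For each $a$, draw $J_a$ uniformly from $[T]$. For each $a$, $j$ and $t$, independently draw a pattern $z^{(t)}_{a,j}$. It is drawn from $\mu^{y_t}$ if $j=J_a$, and from $\bar\mu$ otherwise.

Given matrices $X^1,\dots,X^h\in\{0,1\}^{L\times k}$, define
$$S_a=\{i\in[r]:\ X^s(a_s,g_s(i))=1\text{ for every }s\in[h]\}.$$
In trial $t$, attribute $(a,j)$ of block $i$ equals bit $i$ of $z^{(t)}_{a,j}$ if $i\in S_a$, and equals 0 otherwise.

For $0\le s\le h$, *experiment $s$* draws $X^1,\dots,X^s$ from the disjoint distribution of Lemma 9 and the remaining matrices from the intersecting one, all independently. Let $e_s$ be the learner's expected fraction of mistakes in experiment $s$.

*Experiment 0 fits a target.* Choose $a_s$ to be an all-ones row of $X^s$, for every $s$. Then $S_a=[r]$. The attributes $(a,J_a)$ of blocks $1,\dots,r$ therefore carry, in every trial $t$, a pattern in $f^{-1}(y_t)$.

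*Consecutive experiments are close.* We build a protocol for the input $X^s$. Public coins supply the other matrices, the labels, the indices $J_a$, the patterns and the learner's random string.

Block $i$ depends on $X^s$ only through column $g_s(i)$. The data of a site thus depend on at most $d$ of the $d+1$ columns, so some player can simulate that site. The players simulate $m$ trials, and accept if a publicly chosen random trial was a mistake. Lemma 9 gives $|e_{s-1}-e_s|\le1/8h$.

*In experiment $h$ the labels are hidden.* Here $|S_a|\le d$ for all $a$. Indeed, a $k$-subset of $S_a$ would be mapped onto $[k]$ by some $g_s$, and then row $a_s$ of $X^s$ would be all ones.

Compare experiment $h$ with its variant in which every pattern is drawn from $\bar\mu$. In the variant the instances are independent of the labels, so the expected fraction of mistakes is $1/2$.

Fix the labels and the matrices. In both experiments, the data for different indices $a$ are independent. For a single $a$, the likelihood ratio is $\frac1T\sum_j\psi(v_j)$, where $v_j$ is the history of $z_{a,j}$ restricted to $S_a$ and
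$$\psi(v)=\prod_{t\le m}\frac{\mu^{y_t}_{S_a}(v^{(t)})}{\bar\mu_{S_a}(v^{(t)})}.$$
In the variant, the $\psi(v_j)$ are independent, with mean 1 and second moment at most $e^{\gamma m}$. By (5), the $\chi^2$-divergence of experiment $h$ from the variant is at most
$$(1+e^{\gamma m}/T)^{L^h}-1\le e^{1/32}-1\le1/16.$$
Their total variation distance is therefore at most $1/8$, and $e_h\ge3/8$.

It follows that $e_0\ge3/8-h/8h=1/4$. Some fixed target and sequence from experiment 0 attain this bound. ∎

**Corollary 11** *Fix $f$, $d<r$ and $p\ge r$, with $I_d(f)>0$. A $d$-local learner with bandwidth $n^{o(1)}$ makes at least $(\frac18-o(1))\ln n/I_d(f)$ expected mistakes. With bandwidth $n^{1/10h}$, it makes at least $(\frac1{16}-o(1))\ln n/I_d(f)$.*

**Proof** In Theorem 10 take $m=\lfloor(1-\delta)\ln n/2I_d(f)\rfloor$. Use an arbitrarily small $\delta>0$ for the first claim, and $\delta=1/2$ for the second. ∎

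Theorem 5, Theorem 8 and Corollary 11 together give the characterization.

**Theorem 12** *Fix $f$, $d<r$ and $p\ge r$, with $I_d(f)>0$, and consider learners with bandwidth $n^{o(1)}$. The optimal mistake bound $M$ of $d$-local learners, deterministic or randomized, satisfies*
$$\Big(\frac18-o(1)\Big)\frac{\ln n}{I_d(f)}\le M\le(d+o(1))\frac{\ln n}{I_d(f)}.$$
*For deterministic 1-local learners, $M=(1+o(1))\ln n/I_1(f)$.*

## 5. Decision Lists

It remains to estimate $I_d(f)$ when $f$ is a decision list.

### 5.1 One Attribute at a Time

**Definition 13** *Let $K_{-1}=K_0=0$ and $K_\ell=r_\ell(K_{\ell-1}+1)+K_{\ell-2}$. The **alternation count** of the list is $K=K_D$.*

By induction, $K_\ell$ counts the nonempty sublists of the first $\ell$ layers whose outputs alternate and end with $o_\ell$. In particular,
$$r_1\cdots r_D\le K<\prod_\ell(1+r_\ell)\le(1+r/D)^D.$$
If every layer has one variable, then $K+1$ is a Fibonacci number.

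Given a pair $\mu$ and a variable $i\in R_\ell$, write
$$a_i=\mu^{o_\ell}(z_i=1),\qquad b_i=\mu^{1-o_\ell}(z_i=1).$$
Let $F_\ell$ be the probability, under $\mu^{o_\ell}$, that some variable in the first $\ell$ layers is set. Then $F_D=1$, and we put $F_0=F_{-1}=0$.

**Lemma 14** *Let $f$ be a decision list, possibly restricted to a set of patterns, and let $u=eI_1(f)$. Some pair for $f$ satisfies $a_i\le u$ for $i\in R_1$, and $\sqrt{a_i}\le\sqrt{b_i}+\sqrt{2u}$ for every $i$.*

**Proof** Choose $\beta$ so that the label $o_1$ has probability $1/e$, and take a pair that attains $I_{1,\beta}(f)$.

For $i\in R_1$, the event $z_i=1$ has probability $a_i/e$ and implies the label $o_1$. Mutual information is the expected relative entropy of the posterior from the prior, and on this event that relative entropy is 1. Hence $a_i/e\le I_1(f)$.

For any $i$, Lemma 2 gives
$$(\sqrt{a_i}-\sqrt{b_i})^2\le2\chi(\mu_i)\le4I_{1/2}(\mu_i)\le2eI_\beta(\mu_i)\le2u.\qquad∎$$

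**Theorem 15** *Every decision list $f$ satisfies*
$$e^{1-1/K}K\ \le\ \frac1{I_1(f)}\ \le\ eK\Big(1+\frac{10}{\sqrt{r_1+1}}\Big)^2.$$

**Proof** For the first inequality we construct a pair. For $i\in R_\ell$, consider the pattern that sets variable $i$ and all variables of layers $\ell+1,\ell+3,\dots$. Its label is $o_\ell$. Give it mass $(K_{\ell-1}+1)/K$ under $\mu^{o_\ell}$.

The patterns of layers $\ell,\ell-2,\dots$ then have total mass $K_\ell/K$. So $\mu^1$ has mass 1, and we complete $\mu^0$ by putting mass $1-K_{D-1}/K$ on the zero pattern. For $i\in R_\ell$ we get $a_i=(K_{\ell-1}+1)/K$ and $b_i=K_{\ell-1}/K$. Thus $a_i-b_i=\xi:=1/K$ for every $i$.

For fixed $\beta$, mutual information is convex in $(a_i,b_i)$. Subject to $a_i-b_i=\xi$, it is therefore largest when $b_i=0$ or $a_i=1$. Either case is a Z-channel, whose capacity (Golomb, 1980) is
$$\ln\big(1+\xi(1-\xi)^{(1-\xi)/\xi}\big)\le\xi e^{\xi-1}.$$
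This bounds $I_1(f)$ as required.

For the second inequality, take the pair of Lemma 14. A pattern with label $o_\ell$ cannot have dominant layer $\ell-1$. Also, if a variable of $R_\ell$ is set and the label is not $o_\ell$, then the dominant layer precedes $\ell$. Hence
$$F_\ell\le F_{\ell-2}+\sum_{i\in R_\ell}a_i,\qquad b_i\le F_{\ell-1}\quad(i\in R_\ell).$$

Let $c_1=1$ and $c_\ell=c_{\ell-1}+\sqrt{2/(K_{\ell-1}+1)}$. We claim that $F_\ell\le c_\ell^2uK_\ell$. For $\ell=1$ this follows from $a_i\le u$. For $\ell\ge2$ and $i\in R_\ell$, induction gives
$$\sqrt{a_i}\le c_{\ell-1}\sqrt{uK_{\ell-1}}+\sqrt{2u}\le c_\ell\sqrt{u(K_{\ell-1}+1)},$$
and the claim follows from Definition 13. Since $F_D=1$, we obtain $1/I_1(f)\le ec_D^2K$.

Finally, $K_\ell+1$ starts at $r_1+1$, increases with $\ell$, and at least doubles every two steps. So
$$c_D\le1+\frac{2\sqrt2}{(1-2^{-1/2})\sqrt{r_1+1}}\le1+\frac{10}{\sqrt{r_1+1}}.\qquad∎$$

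Thus Local Bayes $(1,1/2)$ learns every decision list with $O(K\log(nK))$ mistakes, with no knowledge of the list. When $D$ is fixed and all layers grow, the optimal coefficient of $\ln n$ for deterministic 1-local learners is $(e+o(1))\,r_1\cdots r_D$.

**Example 1** *The list in the experiments of Nevo and El-Yaniv has layers of sizes $1,2,3,4$. Here $(K_1,\dots,K_4)=(1,4,16,72)$. Using the value of $c_4$ from the proof, the optimal coefficient of $\ln n$ lies between 193 and 1733. In their bound for Multi-Layered Winnow $(4,2)$, the coefficient is about $9\cdot10^5$.*

The pair constructed above also limits what any hybrid can do when $K$ is large. Apply Lemma 7 with singleton groups, $p=r$, $\gamma=1/K$ and $m=\min\{K,\lfloor N/3000r^2B\rfloor\}$. A list of $\lceil2\log_2n\rceil$ single-variable layers has $K\ge n$. On such lists, every 1-local learner with polylogarithmic bandwidth makes $n/\mathrm{polylog}(n)$ mistakes. Up to logarithmic factors, this is the bound of Rivest's algorithm.

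### 5.2 Several Attributes at a Time

For signed measures on patterns, write $\sigma\equiv\tau$ if their marginals agree on every set of at most $d$ variables. Let $\delta_0$ be the unit mass at the zero pattern.

The next lemma is a variant of the dual polynomial for OR (Špalek, 2008). Combining such objects layer by layer follows the ideas of Beigel (1994) and Thaler (2016).

**Lemma 16** *For $\rho\ge2d^2$ there are nonnegative measures $\sigma,\tau$ on $\{0,1\}^\rho\setminus\{0\}$ such that $\sigma\equiv\delta_0+\tau$ and $\tau$ has mass at most $10d^2/\rho$.*

**Proof** Let $\Delta=\lfloor\rho/d^2\rfloor\ge2$, and consider the $d+2$ points $0,1,\Delta,4\Delta,\dots,d^2\Delta$. Give each point $t$ a coefficient $\lambda_t$ proportional to $\prod_{t'\ne t}(t-t')^{-1}$, scaled so that $\lambda_0=1$.

These are the coefficients of a divided difference of order $d+1$, so $\sum_t\lambda_tg(t)=0$ for every polynomial $g$ of degree at most $d$. We have $\lambda_1<0$, and for $1\le k\le d$,
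$$|\lambda_{k^2\Delta}|=\frac1{k^2\Delta-1}\cdot\frac{2(d!)^2}{(d-k)!\,(d+k)!}\le\frac4{k^2\Delta}.$$
Since $\Delta\ge2\rho/3d^2$, these values sum to at most $\pi^2d^2/\rho$.

Spread $\lambda_t$ uniformly over the patterns with $t$ ones. The average of a function of $d$ variables over these patterns is a polynomial in $t$ of degree at most $d$. So the resulting signed measure is $\equiv0$. Let $\sigma$ be its negative part, and let $\delta_0+\tau$ be its positive part. ∎

**Theorem 17** *If every layer of the decision list $f$ has size at least $2d^2$, then $I_d(f)\le2\prod_{\ell=1}^D(10d^2/r_\ell)$.*

**Proof** For $\ell\ge2$, take measures $\sigma_\ell,\tau_\ell$ on layer $\ell$ from Lemma 16. Let $\sigma_1$ be the uniform distribution on the patterns of layer 1 with a single one. For $1\le\ell\le D$, define two products over the layers:
$$\nu_\ell=\delta_0^{\otimes(\ell-1)}\otimes\sigma_\ell\otimes\tau_{\ell+1}\otimes\dots\otimes\tau_D,\qquad \omega_\ell=\delta_0^{\otimes\ell}\otimes\tau_{\ell+1}\otimes\dots\otimes\tau_D.$$
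Put $\nu_{D+1}=\omega_D$, the unit mass at the zero pattern.

For $2\le\ell\le D$ we have $\nu_\ell\equiv\omega_\ell+\omega_{\ell-1}$. The alternating sum therefore telescopes:
$$\sum_{\ell\text{ even}}\nu_\ell-\sum_{\ell\text{ odd}}\nu_\ell\ \equiv\ \omega_1-\nu_1=(\delta_0-\sigma_1)\otimes\tau_2\otimes\dots\otimes\tau_D.$$

For $\ell\le D$, the measure $\nu_\ell$ is supported on patterns with dominant layer $\ell$. So the two sums on the left are supported on opposite labels. They have equal mass, because the right side has total mass 0. That mass is at least 1, because one of them contains $\nu_{D+1}$. After normalization they form a pair for $f$.

On any $d$ variables, the marginals of $\delta_0$ and $\sigma_1$ are within total variation distance $d/r_1$. The marginals of our pair are therefore within $(d/r_1)\prod_{\ell\ge2}(10d^2/r_\ell)$. The theorem follows from Lemma 2(b) and (2). ∎

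Combining Theorem 17 with Corollary 11 answers the question of the introduction.

**Corollary 18** *Fix $d$, a decision list whose layers have size at least $2d^2$, and $p\ge r$. Every $d$-local learner with bandwidth $n^{o(1)}$ makes at least*
$$\Big(\frac1{16}-o(1)\Big)\prod_{\ell=1}^D\frac{r_\ell}{10d^2}\cdot\ln n$$
*expected mistakes.*

For fixed $d$ and $D$ and equal layers, this is $\Omega(r^D\log n)$. So Multi-Layered Winnow is optimal, within a factor that depends only on $d$ and $D$.

With layers of size $20d^2$ the bound is $2^{\Omega(r/d^2)}\log n$. So the tradeoff of Podolskii and Proskurin (2022) is also optimal among $d$-local learners, up to the constant in the exponent.

### 5.3 Few Set Variables and Few Blocks

Nevo and El-Yaniv observed that their algorithm has a polynomial mistake bound if only one relevant variable is set in each instance. We can now say exactly how far this extends.

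**Theorem 19** *Let $f_s$ be the list with $D$ layers of size $\rho\ge s$, restricted to patterns with at most $s$ ones. Then, with absolute constants,*
$$\frac1{I_1(f_s)}=\begin{cases}\Theta(\rho D)&s=1,\\ \Theta(\rho D^3)&s=2,\\ \Theta\big(\rho(s-1)^{D-1}\big)&s\ge3.\end{cases}$$

**Proof** For the upper bounds, take the pair of Lemma 14, and let $U_\ell=R_\ell\cup R_{\ell-2}\cup\cdots$. Then $F_\ell\le\sum_{i\in U_\ell}a_i$.

If a pattern with label $1-o_\ell$ sets a variable of $U_\ell$, then it also sets a variable outside $U_\ell$ in the first $\ell-1$ layers. So $\sum_{i\in U_\ell}b_i\le(s-1)F_{\ell-1}$. The Euclidean triangle inequality now gives
$$\sqrt{F_\ell}\le\sqrt{(s-1)F_{\ell-1}}+\sqrt{2u\rho\ell}.$$
Unrolling yields $1\le\sqrt{2u\rho}\,\sum_{\ell\le D}\sqrt\ell\,(s-1)^{(D-\ell)/2}$, with $0^0=1$. This proves all three upper bounds.

For the lower bounds we use (2). If $s=1$, let $\mu^0=\delta_0$ and let $\mu^1$ be uniform on the patterns with label 1. Then $\chi(\mu_i)\le2/\rho D$ for all $i$.

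For $s\ge2$, choose $\alpha_1\le\dots\le\alpha_D$ with $\alpha_D+\alpha_{D-2}+\dots=1$, and put $\alpha_0=0$. With probability $\alpha_\ell$, the distribution $\mu^{o_\ell}$ sets one random variable of layer $\ell$ and, if $\ell<D$, a random set of $s-1$ variables of layer $\ell+1$. The remaining mass of $\mu^0$ goes to the zero pattern. For $i\in R_\ell$ we get $a_i=\alpha_\ell/\rho$ and $b_i=(s-1)\alpha_{\ell-1}/\rho$.

If $s=2$, take $\alpha_\ell=\ell^2\alpha_1$, so that $\alpha_1=O(D^{-3})$. Since $a_i+b_i\le1$, we have $\chi(\mu_i)\le2(\sqrt{a_i}-\sqrt{b_i})^2=2\alpha_1/\rho$.

If $s\ge3$, take $\alpha_\ell=(s-1)^{\ell-1}\alpha_1$. Then $a_i=b_i$ outside layer 1. In layer 1 we have $\chi(\mu_i)\le\alpha_1/\rho\le1/\big(\rho(s-1)^{D-1}\big)$. ∎

So far the lower bounds have used at least $r$ blocks. Three blocks already force an exponential dependence on $D$, while two do not.

**Theorem 20** *Consider 1-local learners of lists with $D$ layers and at most $r$ variables.*

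*(a) For $p=2$, there is a learner with bandwidth $O(r\log n)$ that makes $O(D^3r\log n)$ mistakes.*

*(b) For fixed $p\ge3$, $D$ and $r=pD$, every learner with bandwidth $n^{o(1)}$ makes at least $(\frac14-o(1))\,p(p-1)^{D-1}\ln n$ expected mistakes.*

**Proof** (a) Each site considers every placement of at most $r$ of its attributes into $D$ layers. For each placement and each $\ell$, it creates a new attribute stating that $\ell$ is the first layer of the placement with a set variable. There are $n^{O(r)}$ new attributes.

The two correct placements give $2D$ new attributes, of which at most two are set in any instance. On these, the target is the function $f_2$ of Theorem 19 with $\rho=2$. Run Local Bayes $(1,1/2)$ on the new attributes and apply Theorem 5. This learner takes time $n^{O(r)}$.

(b) Take layers of size $p$, and let $G_i$ contain the $i$-th variable of every layer. Use the last pair in the proof of Theorem 19, with $s=\rho=p$ and one change. When the variable chosen in layer $\ell$ lies in $G_i$, set the $p-1$ variables of layer $\ell+1$ that lie outside $G_i$.

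The values $a_j$ and $b_j$ are unchanged, and each group has at most one set variable. The two marginals on a group are therefore within total variation distance $1/\big(p(p-1)^{D-1}\big)$. Apply Lemma 7 with this value of $\gamma$ and with $m=\lfloor(1-\delta)\ln n/\gamma\rfloor$, for arbitrarily small $\delta>0$. ∎

## 6. Concluding Remarks and Open Problems

The bound of Multi-Layered Winnow is forced by its architecture. To lower the exponent $D$, a learner must either combine unboundedly many blocks of attributes in one place, or move $n^{\Omega(1)}$ bits between its sites. Several questions remain.

- *How much bandwidth does the lower bound tolerate for $d\ge2$?* For $d=1$ it tolerates $n^{1-\varepsilon}$. For fixed $d\ge2$, our proof gives $n^{\Omega(1/\log r)}$.
- *What is the exact constant for $d\ge2$?* Theorem 12 leaves a factor of $8d$.
- *Can two blocks be used efficiently?* The learner of Theorem 20(a) makes few mistakes and communicates little, but each site enumerates all short lists on its attributes.
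- *Is $r^2\log n$ optimal for two layers among all polynomial time learners?* Our results give no lower bound for learners that are not local.
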